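\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pol}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\hK}{\widehat K}
\newcommand{\poly}{\operatorname{poly}(x)}

\title{From Second to Arbitrary Order:\\ Nonnegative Memory Kernels for Nonlocal Adam Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how many state variables a continuous-time linear model of Adam's second moment needs in order to be accurate to order $p$ and never become negative. Let $N_p(\beta)$ be this number for the averaging parameter $\beta$. We prove the order barrier $N_p(\beta)\ge p$, although half as many states suffice without positivity. An explicit kernel attains the barrier, for every $p\le495$ when $\beta=0.999$. In general the excess over the barrier is governed by the single quantity $x=p\log(1/\beta)$: we show that $N_p(\beta)-p+1$ equals $e^{x/4}$ up to factors polynomial in $x$, uniformly in $p$ and in $\beta$ bounded away from zero.
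\end{abstract}

\section{Introduction}

Adam \cite{kingma} divides one moving average of past gradients by the square root of another. For a smooth objective $f$, its isotropic version reads
\begin{equation}\label{eq:adam}
\begin{gathered}
m_k=\beta_1m_{k-1}+(1-\beta_1)\nabla f(\theta_{k-1}),\qquad
v_k=\beta_2v_{k-1}+(1-\beta_2)\|\nabla f(\theta_{k-1})\|^2,\\
\theta_k=\theta_{k-1}-\alpha\,\widehat m_k/(\sqrt{\widehat v_k}+\epsilon),
\end{gathered}
\end{equation}
with $\widehat m_k=m_k/(1-\beta_1^k)$ and $\widehat v_k=v_k/(1-\beta_2^k)$. A continuous-time model of this recursion makes sense only while $v\ge0$.

Heredia \cite{heredia26} refines the first-order nonlocal model of \cite{heredia25} by replacing each moving average with the solution of
\[
\tfrac{\alpha^2}{2}\ddot y+\alpha\dot y+(1-\beta)y=(1-\beta)\varphi(t),
\]
where $\varphi$ is the averaged signal. This gains one order of accuracy for one additional state. However, the memory kernel changes sign when $\beta<\frac12$. In that regime \cite{heredia26} secures $v\ge0$ by a hypothesis on the gradient history, and in simulations by clipping.

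We ask how far such refinements can go if positivity has to be a property of the kernel itself. Can one gain more than one order per state? Can one always gain one? What replaces the threshold $\frac12$ at order $p$, and how many states are needed below it? All four questions concern the least dimension $N_p(\beta)$ of a nonnegative kernel of order $p$, defined in Section~\ref{sec:model}.

\paragraph{Main contributions.}
\begin{itemize}
\item We prove the barrier $N_p(\beta)\ge p$ (Theorem~\ref{thm:barrier}). Hence the models of \cite{heredia25,heredia26} have the best possible order whenever their kernels are nonnegative.
\item We give an explicit positive kernel that attains the barrier when $(p+4)\log(1/\beta)\le\frac12$ (Theorem~\ref{thm:explicit}).
\item We prove lower and upper bounds with the same exponent (Theorems~\ref{thm:lower} and~\ref{thm:upper}). For $\beta\in[\beta_0,1)$ and all $p\ge1$,
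\begin{equation}\label{eq:main}
\frac{e^{x/4}}{C(1+x)^4}\ \le\ N_p(\beta)-p+1\ \le\ C(1+x)^Ce^{x/4},\qquad x:=p\log(1/\beta),
\end{equation}
where $C$ depends only on $\beta_0>0$.
\item We show that each order has a threshold $\beta_p^*$ above which the barrier is attained, with $\beta_2^*=\frac12$ and $1-\beta_p^*\asymp1/p$ (Corollary~\ref{cor}).
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} defines the higher-order models and relates them to Adam. Section~\ref{sec:barrier} proves the barrier and attains it. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two sides of \eqref{eq:main}. Two approximation lemmas are proved in the appendices.

\subsection{Related work}

\paragraph{Continuous-time models of Adam.}
The equations of \cite{belotto,barakat,heredia25} use one state per moment, and those of \cite{heredia26} use two. Modified equations \cite{kovachki,cattaneo} gain accuracy in another way, by expanding the memory in powers of the stepsize. We retain the memory.

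\paragraph{Positivity and order barriers.}
For time discretizations, unconditional positivity limits the order to one \cite{bolley}. Recent work derives optimal stepsize restrictions at orders two and three from phase-type distributions \cite{weng}. Our problem runs in the opposite direction, from a recursion to a differential equation. The auxiliary polynomial in the proof of Theorem~\ref{thm:barrier} is a variant of N{\o}rsett's $C$-polynomial \cite{norsett}.

\paragraph{Matrix-exponential distributions.}
After normalization, our nonnegative kernels are the matrix-exponential densities, and $N_p(\beta)$ is the least dimension of one that matches $p$ moments of a geometric law. The minimal-dimension results known to us concern a few moments. At unit mean and dimension $N$, the least variance is $1/N$ for phase-type laws \cite{aldous} and is asymptotic to $\pi^2/N^2$ for real poles \cite{bp-real}. Three moments are treated for acyclic phase-type laws in \cite{bobbio}. Longer sequences can be matched by Erlang mixtures of sufficiently large dimension \cite{johnson,avram}, or fitted numerically \cite{sherzer}. We allow arbitrary poles and any number of moments, and we know of no earlier sharp bound in that setting.

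Lemma~\ref{lem:smooth} uses the scale-mixture idea of Johnson and Taaffe \cite{johnson}. We replace their Erlang factor by a damped power of the Fej\'er kernel, in the spirit of \cite{horvath,bp-fejer}. The exponential factor in \eqref{eq:main} comes from the growth of polynomials between equally spaced points, a phenomenon studied in \cite{coppersmith,rakhmanov}.

\section{Adam as a higher-order integro-differential equation}\label{sec:model}

We measure the lag $s$ in steps. For $\beta\in(0,1)$, the weights in \eqref{eq:adam} and their Laplace transform are, up to the factor $1-\beta$,
\[
\gamma:=\sum_{k\ge1}\beta^{k-1}\delta_k,\qquad F(z):=\frac1{e^z-\beta}.
\]
Write $\gamma(g)=\int g\,d\gamma$, and let $\Pol_n$ be the real polynomials of degree at most $n$. Throughout,
\[
\lambda:=\log(1/\beta),\qquad x:=p\lambda,\qquad r:=\lfloor p/2\rfloor .
\]

\begin{definition}
A \emph{kernel of dimension $N$} is a real continuous function $K$ on $[0,\infty)$ whose Laplace transform is $\hK=Q/P$ in lowest terms, where $P$ is monic of degree $N>\deg Q$ and has all its zeros in $\re z<0$. It has \emph{order $p$} if
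\[
\int_0^\infty gK\,ds=\gamma(g)\quad\text{for all }g\in\Pol_p,
\qquad\text{that is,}\qquad \hK(z)=F(z)+O(z^{p+1}).
\]
For $p\ge1$, $N_p(\beta)$ is the least dimension of a nonnegative kernel of order $p$.
\end{definition}

These kernels are the impulse responses of stable linear differential equations with $N$ states. The output is nonnegative for every nonnegative input exactly when $K\ge0$. The kernels of \cite{heredia25} and \cite{heredia26} have transforms $(1-\beta+z)^{-1}$ and $(1-\beta+z+z^2/2)^{-1}$, so that $N=p=1$ and $N=p=2$. Note that $P$ always has positive coefficients, because each of its irreducible real factors does.

To see what the order means for Adam, take kernels $K_1,K_2$ of order $p$ for $\beta_1,\beta_2$, with $K_2\ge0$. Take also a kernel $K_0$ with $\hK_0(z)=z/(1-e^{-z})+O(z^{p+1})$, for instance with denominator $(1+z)^{p+1}$. With $(K\star\varphi)(t):=\int_0^{t/\alpha}K(s)\varphi(t-\alpha s)\,ds$, consider the causal system
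\begin{equation}\label{eq:model}
\begin{gathered}
m=(1-\beta_1)K_1\star\nabla f(\theta),\qquad v=(1-\beta_2)K_2\star\|\nabla f(\theta)\|^2,\\
\dot\theta=-K_0\star R,\qquad R:=m/(\sqrt v+\epsilon).
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:shadow}
Let $f\in C^\infty$, $\epsilon>0$ and $0<\delta<T$, and fix a compact set without critical points of $f$. Suppose that a solution of \eqref{eq:model} stays in this set on $[0,T]$. Run \eqref{eq:adam} from step $k_0=\lceil\delta/\alpha\rceil$ with the data $(\theta,m,v)(k_0\alpha)$. Then, as $\alpha\to0$,
\[
\max_{\delta\le k\alpha\le T}\|\theta_k-\theta(k\alpha)\|=O(\alpha^{p+1}).
\]
\end{proposition}

\begin{proof}
Call a function \emph{$j$-regular} if, uniformly in small $\alpha$, it is bounded on $[0,T]$ and bounded in $C^j([\delta',T])$ for each $\delta'>0$. The operation $K\star$ preserves this property. Indeed, split the input smoothly into parts supported in $[0,\delta'/2]$ and $[\delta'/4,T]$. On $[\delta',T]$ the first contribution is exponentially small with all its derivatives, and in the second the derivatives fall on the input.

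Now $\theta$ is $0$-regular, $v\ge0$, and $v$ is bounded away from zero on each $[\delta',T]$. So if $\theta$ is $j$-regular, then so are $m$, $v$, $R$ and $\dot\theta$. By induction, all of them are $j$-regular for every $j$.

On such functions, and for $t\ge\delta/2$, Taylor's formula shows that $K\star$ acts as the degree-$p$ Taylor polynomial of $\hK(z)$ at $z=\alpha\,d/dt$, up to $O(\alpha^{p+1})$. Since $(1-\beta e^{-z})F(z)=e^{-z}$, the sampled solution satisfies the two moment recursions up to $O(\alpha^{p+1})$. By the choice of $K_0$, it satisfies the parameter update up to $O(\alpha^{p+2})$. The bias corrections are exponentially close to one.

Let $E_k$ be the largest error in $\theta$ at steps $k_0,\dots,k$. While $E_{k-1}$ is small, the errors in $m_k$ and $v_k$ are $O(E_{k-1}+\alpha^{p+1})$, because $\beta_1,\beta_2<1$. Hence $E_k\le(1+C\alpha)E_{k-1}+C\alpha^{p+2}$, and the discrete Gr\"onwall inequality concludes.
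\end{proof}

From now on $c$ and $C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\section{The order barrier and optimal kernels}\label{sec:barrier}

Signed kernels of dimension $N$ reach order $2N-1$. Indeed, the $[N-1/N]$ Pad\'e approximant $D$ of $e^{-z}$ satisfies $|D|\le1$ for $\re z\ge0$ \cite{ehle}, so we may take $\hK=D/(1-\beta D)$. Positivity costs about half of this accuracy.

\begin{theorem}\label{thm:barrier}
A kernel of dimension $N$ and order $N+1$ takes a negative value in $(0,1)$. In particular, $N_p(\beta)\ge p$.
\end{theorem}

\begin{proof}
The order condition reads $Q(z)e^z=P(z)+\beta Q(z)+O(z^{N+2})$. With $Q=\sum Q_jz^j$ and $P=\sum P_jz^j$, the coefficient of $z^{N+1}$ gives $\sum_jQ_j/(N+1-j)!=0$. On the other hand, invert the Laplace transform in $Q/z^{N+2}=\hK\cdot P/z^{N+2}$ and evaluate at $1$:
\[
\sum_j\frac{Q_j}{(N+1-j)!}=\int_0^1K(s)\sum_jP_j\frac{(1-s)^{N+1-j}}{(N+1-j)!}\,ds .
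\]
The inner sum is positive on $(0,1)$, and $K$ is analytic and not identically zero. The integral can therefore vanish only if $K$ changes sign in $(0,1)$.
\end{proof}

To attain the barrier we use the Laguerre polynomials $L_j(u)=\sum_i\binom ji(-u)^i/i!$. They are orthonormal for $e^{-u}du$ and satisfy $|L_j(u)|\le e^{u/2}$ for $u\ge0$ \cite[\S5.1, \S7.21]{szego}. The case $p=1$ is settled by $e^{-(1-\beta)s}$.

\begin{theorem}\label{thm:explicit}
Let $p\ge2$ and $(p+4)\lambda\le\frac12$. Put
\[
a=3\lambda,\qquad c_j=\sum_{k\ge1}\beta^kL_j(ak),\qquad \zeta=\frac{c_p}{c_{p-1}},\qquad \mu=\frac a{1-\zeta},\qquad \tilde c_j=c_{p-1}\zeta^{\,j-p+1}.
\]
Then
\begin{equation}\label{eq:explicit}
K(s)=\frac1\beta\Big[\mu\tilde c_0\,e^{-\mu s}+a\,e^{-as}\sum_{j=0}^{p-2}(c_j-\tilde c_j)L_j(as)\Big]
\end{equation}
is a strictly positive kernel of dimension $p$ and order $p$. Hence $N_p(\beta)=p$.
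\end{theorem}

\begin{proof}
\textbf{The coefficients.} The measure $\beta\gamma-e^{-\lambda s}ds$ has Laplace transform $B(z+\lambda)$, where
\[
B(w)=\frac1{e^w-1}-\frac1w=-\frac12+\sum_{l\ \mathrm{odd}}b_lw^l,\qquad b_1=\frac1{12},\quad |b_l|\le\frac{(2\pi)^{1-l}}{12}.
\]
Integrating $L_j(as)$ against it gives
\[
c_j=\frac{(-2)^j}\lambda+e_j,\qquad e_j=\sum_i\binom jia^i\frac{B^{(i)}(\lambda)}{i!}.
\]
Put $y=\lambda+ja$, which is at most $\frac32$ for $j\le p$. The monomial $w^l$ contributes $\sum_i\binom ji\binom lia^i\lambda^{l-i}\in[0,y^l]$, and exactly $y$ if $l=1$. Thus $|e_j+\frac12-\frac y{12}|\le\frac y{12}$, and so $|e_j|\le\frac12$.

Write $c_j=(-2)^j(1+\varepsilon_j)/\lambda$, where $|\varepsilon_j|\le\lambda2^{-j-1}$ and $\lambda\le\frac1{12}$. Then $|\zeta+2|\le0.07$ and $0.97\lambda\le\mu\le1.03\lambda$. For $0\le i\le p-1$ and $j=p-1-i$,
\[
\tilde c_j=\frac{(-2)^j}{\lambda}\,\tau_i,\qquad \tau_i=\frac{(1+\varepsilon_{p-1})^{i+1}}{(1+\varepsilon_p)^i}\in\Big[1-y_i,\frac1{1-y_i}\Big],\qquad y_i:=\Big(1+\frac{3i}2\Big)\lambda2^{-p}<0.06 .
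\]
Consequently $\mu\tilde c_0>0.9$, and
\[
\sum_{j=0}^{p-2}|c_j-\tilde c_j|\le\frac{p-1}2+1.1\sum_{i\ge1}\Big(1+\frac{3i}2\Big)2^{-i-1}\le\frac{p+4}2 .
\]

\textbf{Positivity.} We have $|e^{-as}L_j(as)|\le e^{-as/2}\le e^{-\mu s}$ and $a(p+4)/2\le\frac34$. Hence $\beta K(s)\ge0.15\,e^{-\mu s}$.

\textbf{Order and dimension.} Since $\int L_j(as)\mu e^{-\mu s}ds=\zeta^j$, the first term in the bracket of \eqref{eq:explicit} integrates $L_j(as)$ to $\tilde c_j$. The second adds $c_j-\tilde c_j$ for $j\le p-2$. It adds nothing for $j=p-1,p$, where $\tilde c_j=c_j$. So $K$ has order $p$. Its dimension is at most $1+(p-1)$, and Theorem~\ref{thm:barrier} gives equality.
\end{proof}

The theorem covers $p\le45$ for $\beta=0.99$ and $p\le495$ for $\beta=0.999$. The next lemma shows that a longer memory never needs more states.

\begin{lemma}\label{lem:mono}
$N_p(\beta)$ is nonincreasing in $\beta$.
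\end{lemma}

\begin{proof}
Let $K\ge0$ have order $p$ for $\beta$, and let $\beta<\beta'<1$. The series of convolution powers $\sum_{j\ge1}(\beta'-\beta)^{j-1}K^{*j}$ is nonnegative. It converges in $L^1$ because $\int K=1/(1-\beta)$. Its transform $Q/(P-(\beta'-\beta)Q)$ has degree $N$ and reciprocal $e^z-\beta'+O(z^{p+1})$.
\end{proof}

Thus $\beta_p^*:=\inf\{\beta:N_p(\beta)=p\}$ is a threshold: the barrier is attained above it and not below it. A nonnegative kernel of dimension two has real poles, so its variance is at least half its squared mean \cite[Theorem 2.3, Remark 2.5]{bp-real}. For the geometric law this ratio is $\beta$. Hence $\beta_2^*=\frac12$, and no two-state model improves on the critical value in \cite{heredia26}. The thresholds are not monotone in $p$. At $\beta=\frac13$ the kernel $2e^{-s}(1-\cos\sqrt3s)$ has transform $(\frac23+z+\frac{z^2}2+\frac{z^3}6)^{-1}$, so $\beta_3^*\le\frac13$.

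\section{The cost of positivity: lower bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $p\ge1$ and $\beta\in(0,1)$,
\[
N_p(\beta)-p+1\ \ge\ c\,\frac{\beta^{-r/2}}{(1+r(1-\beta))^4}.
\]
\end{theorem}

The moment conditions force a nonnegative kernel to have a narrow spike at lag one, which makes $\hK$ oscillate along a vertical line. We then show that only the states in excess of $p$ can produce such oscillations. To count them, put $z_k=10+i\pi k$ and
\[
J(K):=\min\big\{k\ge0:\ \re\big(e^{z_k}\hK(z_k)\big)<\tfrac14\big\}.
\]
This is finite because $\hK$ vanishes at infinity.

\subsection{Moment matching forces a spike}

The Meixner polynomials $M_j(s)={}_2F_1(-j,1-s;1;1-1/\beta)$ satisfy $\gamma(M_iM_j)=\delta_{ij}\beta^{-j}/(1-\beta)$ \cite[\S9.10]{koekoek}. The binomial theorem gives $M_j(0)=\beta^{-j}$ and $M_j(-1)=\beta^{-j}(1+j(1-\beta))$. So the reproducing kernel $\mathcal R_j$ of $\Pol_j\subset L^2(\gamma)$ obeys
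\begin{equation}\label{eq:meixner}
\mathcal R_j(0,0)=(1-\beta)\sum_{i\le j}\beta^{-i}=\beta^{-j}-\beta,\qquad
\frac{\mathcal R_j(0,-1)}{\mathcal R_j(0,0)}\le1+j(1-\beta).
\end{equation}
We also use the Chebyshev--Markov--Stieltjes inequality \cite[\S2.5]{akhiezer}: if a positive measure agrees with $\gamma$ on $\Pol_{2r}$, then the two distribution functions differ at $s$ by at most $1/\mathcal R_r(s,s)$.

\begin{lemma}\label{lem:spike}
Let $K\ge0$ have order $p$, and suppose that $\Omega:=\sqrt{\beta^{-r}-\beta}\,(1+r(1-\beta))^{-4}\ge6$. Then $\hK(1)\le11$ and $\Omega\le C(1+J(K))$.
\end{lemma}

\begin{proof}
The polynomial $q_j=\mathcal R_j(0,\cdot)/\mathcal R_j(0,0)$ is the orthogonal polynomial of degree $j$ for $s\,d\gamma$. Its zeros satisfy $1<s_1<\dots<s_j$, with an atom of $\gamma$ between any two \cite[\S3.3, \S3.41]{szego}. Thus $s_i>2$ for $i\ge2$. By \eqref{eq:meixner},
\begin{equation}\label{eq:zeros}
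q_j(s)=\prod_i\Big(1-\frac s{s_i}\Big),\qquad \prod_i\Big(1+\frac1{s_i}\Big)\le1+j(1-\beta),\qquad \gamma(q_j^2)=\frac1{\beta^{-j}-\beta}.
\end{equation}

\textbf{Mass.} Given $y\ge1$, take $j=\lfloor1/(2y(1-\beta))\rfloor$. Then $j\le r$, because $r(1-\beta)\ge1-\beta^r\ge\frac12$. By \eqref{eq:zeros}, $\sum1/s_i\le j(1-\beta)$, so $q_j\ge\frac12$ on $[0,y]$. Therefore
\begin{equation}\label{eq:mass}
\int_0^yK\le4\gamma(q_j^2)\le\frac4{(j+1)(1-\beta)}\le8y .
\end{equation}
Integration by parts gives $\hK(1)\le8(1+e^{-1})\le11$ and $\int_{3/2}^\infty e^{-10(s-1)}K\le12.8\,e^{-5}<\frac18$.

\textbf{Concentration.} Now take $j=r$ and $q=q_r/\sqrt{\gamma(q_r^2)}$. We have $1-\frac32u\ge(1+u)^{-4}$ on $[0,\frac12]$. Applying this to $u=1/s_i$ for $i\ge2$ gives $|q(s)|\ge\Omega\,|1-s/s_1|$ on $[0,\frac32]$. Also $|q(1)|\le1$, since $\gamma(\{1\})=1$. From $|s-1|\le|1-s/s_1|+s\,|1-1/s_1|$ we obtain
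\[
\Omega\,|s-1|\le|q(s)|+\tfrac32\qquad\text{on }[0,\tfrac32].
\]
With $\int q^2K=1$ and \eqref{eq:mass}, this yields $\int_0^{3/2}|s-1|K\le(\sqrt{12}+18)/\Omega\le22/\Omega$. It also yields $\mathcal R_r(\frac32,\frac32)\ge q(\frac32)^2\ge\frac94$. Hence $\int_0^{3/2}K\ge\frac12$ by the Chebyshev--Markov--Stieltjes inequality. For $\re z=10$ it follows that
\[
\re\big(e^z\hK(z)\big)\ge\frac12-\frac18-\frac{22\,e^{10}|z|}{\Omega}.
\]
Taking $z=z_{J(K)}$ proves the lemma.
\end{proof}

\subsection{Only the excess states can resolve the spike}

Counting the zeros of a rational function gives $J(K)\le CN$ at once. We need the same bound with $N-p+1$ in place of $N$.

\begin{lemma}\label{lem:count}
If $K\ge0$ has order $p$ and dimension $N=p+d$, and $\hK(1)\le11$, then $J(K)\le C(d+1)$.
\end{lemma}

\begin{proof}
Write $J=J(K)$, and recall that $d\ge0$. Let $P(z)=\prod(z+a_j)$ and
\[
\Pi(z):=P(z)/z^N,\qquad \nu:=\sum_j\frac{a_j}{1+a_j}>0 .
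\]
The number $\nu$ measures how many poles lie far from the origin. Since $P$ has positive coefficients, $|\Pi(z)|\le\Pi(|z|)$ and $\Pi$ decreases on $(0,\infty)$. The function $\frac d{dw}\log\Pi(1/w)=\sum(w+1/a_j)^{-1}$ has positive real part for $\re w>0$ and equals $\nu$ at $w=1$. By the inequalities of Harnack and Carath\'eodory, its real part and modulus are comparable to $\nu$ on any fixed compact subset of that half-plane. Integrating,
\begin{equation}\label{eq:harnack}
\Pi(3)\le e^{-c\nu}\,\Pi(2),\qquad |\Pi(z_{10})|\ge e^{-C\nu}\,\Pi(3).
\end{equation}

\textbf{Growth of the numerator.} Put $\ell(z)=(z+\lambda)/(1+\lambda)$ and $G=\ell F$. The poles of $G$ have imaginary part at least $2\pi$ in modulus. On $|z|\le5$, $G$ tends to $z/(e^z-1)$ as $\lambda\to0$ and to $e^{-z}$ as $\lambda\to\infty$. So $|G|\le C$ there, for all $\lambda$. By Cauchy's estimates, the degree-$p$ Taylor polynomial $T$ of $PG$ satisfies $|T(z)|\le CP(|z|)$ for $|z|\le4$. The order condition gives
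\[
\ell Q=T+z^{p+1}W,\qquad \deg W\le d-1,
\]
with $W=0$ if $d=0$. On $[3,4]$ we have $0\le\ell Q=\ell\hK P\le44P$, and hence $|W|\le C4^d\,\Pi(3)$. By Bernstein's growth inequality, the maximum of $|W|$ on $|z|=3$ is at most $C^d$ times its maximum on $[3,4]$. The maximum principle now gives
\begin{equation}\label{eq:growth}
|\ell(z)Q(z)/z^N|\le C^{d+1}\,\Pi(3)\qquad\text{for }|z|\ge3 .
\end{equation}

\textbf{Counting oscillations.} Define $\Phi(z)=\Psi(z)+\Psi(20-z)$, where
\[
\Psi(z)=\frac{\ell(z)Q(z)}{z^{N+1}}\cdot\frac{\ell(20-z)\,\Pi(20-z)}{20-z}.
\]
On $|z-10|\ge13$, including infinity, $\Phi$ is analytic and $|\Phi|\le C^{d+1}\Pi(3)^2$ by \eqref{eq:growth}. On the line $\re z=10$,
\[
\Phi(z)=2\,|\ell(z)/z|^2\,|\Pi(z)|^2\,\re\hK(z).
\]
Suppose $J\ge12$. Then $\Phi(z_{10})\ge c\,e^{-C\nu}\Pi(3)^2$ by \eqref{eq:harnack}. The signs of $\Phi(z_k)$ alternate for $10\le k<J$, which gives $J-11$ zeros. The map $z\mapsto13/(z-10)$ sends the region onto the unit disc. It sends these zeros and $z_{10}$ into the disc of radius $\frac12$, whose pseudohyperbolic diameter is $\frac45$. Dividing by the corresponding Blaschke product gives $\Phi(z_{10})\le(\frac45)^{J-11}\sup|\Phi|$. In all cases, therefore,
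\begin{equation}\label{eq:J}
J\le C(1+d+\nu).
\end{equation}

\textbf{Bounding $\nu$.} The function $\ell Q-PG$ vanishes to order $p+1$ at $0$ and is bounded by $C^{d+1}P(3)$ on $|z|=3$. For $\xi\in[1,2]$, the Schwarz lemma and \eqref{eq:harnack} give
\[
|\hK(\xi)-F(\xi)|\le C^{d+1}\Big(\frac3\xi\Big)^{d-1}\frac{\Pi(3)}{\Pi(\xi)}\le C^{d+1}e^{-c\nu}.
\]
Fix a large constant $C_1$. If $\nu\le C_1(d+1)$, then \eqref{eq:J} proves the lemma. Otherwise the last bound is at most $e^{-c\nu/2}$, and $J\le C\nu$. We have $|\hK-F|\le12$ for $\re z\ge1$. The two-constants theorem in this half-plane, slit along $[1,2]$, gives $|\hK-F|\le\varepsilon:=12e^{-c'\nu}$ at $z_0,z_1,z_2$, with $c'>0$ absolute.

Since $F$ has period $2\pi i$,
\[
\int_0^\infty e^{-10s}\,|e^{2\pi is}-1|^2K\,ds=2\re\big(\hK(z_0)-\hK(z_2)\big)\le4\varepsilon .
\]
As $K\ge0$, the Cauchy--Schwarz inequality gives $|\hK(z_{k+2})-\hK(z_k)|\le\sqrt{44\varepsilon}$ for every $k$. Thus $|\hK(z_k)-F(z_k)|\le\varepsilon+k\sqrt{11\varepsilon}$. But $e^{z_k}F(z_k)\ge\frac12$, so at $k=J$ we find
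\[
\tfrac14e^{-10}\le\varepsilon+J\sqrt{11\varepsilon}\le C\nu\,e^{-c'\nu/2}.
\]
Hence $\nu\le C$, and \eqref{eq:J} again proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The fraction in the statement is at most $\Omega+1$. If $\Omega<6$, use Theorem~\ref{thm:barrier}. Otherwise combine Lemmas~\ref{lem:spike} and~\ref{lem:count}.
\end{proof}

\section{The cost of positivity: upper bound}\label{sec:upper}

The following lemma turns a quantitatively positive functional into a nonnegative kernel. The square root in its conclusion is what makes our two bounds meet.

\begin{lemma}\label{lem:smooth}
Let $I\subset(0,\infty)$ be a closed interval, possibly unbounded. Let $\|\cdot\|$ be a norm and $\kappa$ a linear functional on $\Pol_n$, $n\ge1$. Suppose that, for some $A,D\ge2$ and $B>0$,
\[
\|sg'\|\le D\|g\|\ \text{ and }\ |\kappa(g)|\le B\|g\|\ \text{ for all }g,\qquad
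\kappa(g)\ge \frac BA\|g\|\ \text{ if }g\ge0\text{ on }I .
\]
Then $\kappa(g)=\int gV$ on $\Pol_n$ for a nonnegative kernel $V$ of dimension at most $CnD^3\sqrt A\log A$. Moreover, $V$ is a positive combination of the densities of finitely many variables $s_ie^Y$, where $s_i\in I$ and $\E e^{D|Y|}\le C$.
\end{lemma}

\begin{proof}
Take $Y$ from Lemma~\ref{lem:bump} in Appendix~\ref{app:bump}, with $l=\lceil C_0D\sqrt A\rceil$ and $C_0$ large. Define $\mathcal Sg(s)=\E g(se^Y)$, so that $\mathcal S=\E\exp(Y\,s\frac d{ds})$ on $\Pol_n$. Since $\E Y=0$,
\[
\|\mathcal S-\mathrm{Id}\|\le D^2\,\E\big[Y^2e^{D|Y|}\big]\le\frac1{4A},\qquad \|\mathcal S^{-1}-\mathrm{Id}\|\le\frac1{2A}.
\]
Thus $\kappa(\mathcal S^{-1}g)\ge B\|g\|/(2A)$ whenever $g\ge0$ on $I$. By duality, $\kappa\circ\mathcal S^{-1}$ is interior to the closure of the convex cone generated by evaluations at points of $I$, and so belongs to that cone. Carath\'eodory's theorem represents it with at most $n+1$ points $s_i$ and weights $w_i>0$. Then $\kappa(g)=\sum w_i\E g(s_ie^Y)$. Each of these densities has dimension at most $Cl(D^2+\log l)\le CD^3\sqrt A\log A$.
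\end{proof}

\begin{theorem}\label{thm:upper}
For every $\beta_0>0$ there is a constant $C$ such that, for all $p\ge1$ and $\beta\in[\beta_0,1)$,
\[
N_p(\beta)\le p+C(1+x)^Ce^{x/4}.
\]
\end{theorem}

\begin{proof}
Let $x_0$ be a large absolute constant. We may assume $\beta_0\le e^{-x_0}$. By Lemma~\ref{lem:mono}, we may also decrease $\beta$ until $x\ge x_0$. We write $\poly$ for any quantity bounded by $Cx^C$, with $C$ depending only on $\beta_0$.

\medskip
\textbf{Case 1: $p\le x^8$.} Here $p$, $\lambda$ and $1/\lambda$ are all $\poly$. We apply Lemma~\ref{lem:smooth} to $\gamma$ on $\Pol_p$, with $I=[\frac12,\infty)$ and $\|g\|^2=\int_0^\infty g^2e^{-2\lambda s}ds$. Expand $g\in\Pol_n$ in the orthonormal basis $\sqrt{2\lambda}\,L_j(2\lambda s)$. The identities $uL_j'=j(L_j-L_{j-1})$ and $uL_j=(2j+1)L_j-(j+1)L_{j+1}-jL_{j-1}$, and the bound on $|L_j|$, give
\[
\|sg'\|\le2n\|g\|,\qquad \|sg\|\le\frac{2n+1}\lambda\|g\|,\qquad \sup_{s\ge0}|g(s)|\beta^s\le\sqrt{2\lambda(n+1)}\,\|g\| .
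\]
For $g\in\Pol_p$, the last bound applied to $s^2g$ yields $|\gamma(g)|\le\poly\|g\|$. The middle bound shows that three quarters of $\|g\|^2$ come from $[0,s_0]$, where $s_0=(4p+2)/\lambda$. Hence $\|g\|\le\poly\sup_{[0,s_0]}|g|\beta^s$.

Now let $q\in\Pol_r$ and $s\ge0$. The $M_j$ have all their zeros in $(1,\infty)$, so $\mathcal R_r(u,u)\le\mathcal R_r(0,0)\le\beta^{-r}$ for $u\in[0,1]$. Applying this to $q(\cdot+\lfloor s\rfloor)$ gives
\[
q(s)^2\beta^s\le\beta^{-r}\gamma(q^2)\le e^{x/2}\gamma(q^2).
\]
A polynomial $g\in\Pol_p$ that is nonnegative on $I$ equals $\sigma_1+(s-\frac12)\sigma_2$, where $\sigma_1,\sigma_2$ are sums of squares of elements of $\Pol_r$. Since $\gamma(\sigma_1)+\gamma(\sigma_2)\le2\gamma(g)$, we obtain $\|g\|\le\poly e^{x/2}\gamma(g)$. The lemma applies with $A=\poly e^{x/2}$ and $D=2p$, and gives $N_p(\beta)\le\poly e^{x/4}$.

\medskip
\textbf{Case 2: $p>x^8$.} We treat the first $\poly$ atoms with Lemma~\ref{lem:smooth}, replace the others by a smooth density, and correct the remaining error with $p+1$ states. Put
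\[
\psi_j(s)=e^{-\lambda s}L_j(2\lambda s),\qquad \Lambda=2\lambda(p+1)\le2x+1,\qquad \eta=e^{-x},\qquad H=\lfloor x^6\rfloor .
\]
Then $|\psi_j|\le1$ and $2\lambda\int\psi_i\psi_j=\delta_{ij}$. It suffices to find $U\ge\eta$ such that $e^{-\lambda s}U$ is a kernel of dimension $\poly e^{x/4}$ and
\begin{equation}\label{eq:defect}
\Delta_j:=\sum_{k\ge1}\psi_j(k)-\int_0^\infty\psi_jU\qquad\text{satisfies}\qquad|\Delta_j|\le e^{-x^2/2}\quad(0\le j\le p).
\end{equation}
Indeed, $K=\beta^{-1}e^{-\lambda s}\big(U+2\lambda\sum_{j\le p}\Delta_j\psi_j\big)$ then has order $p$ and dimension at most $p+1+\poly e^{x/4}$. It is nonnegative because $\Lambda e^{-x^2/2}\le\eta$.

\emph{Decomposition.} Let $\Gamma$ be a gamma variable of shape $H$ and rate one, with distribution function $\chi$. For integers $h\ge0$, put $\pi_h=\mathbb P(\lfloor\Gamma\rfloor=h)$ and
\[
\kappa_h(g)=\sum_{k=1}^hg(k)-\eta\int_0^{h+1}g(s)\,\mathbb P\big(\Gamma>s\mid\lfloor\Gamma\rfloor=h\big)\,ds .
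\]
With $U_0=\chi+\eta(1-\chi)\ge\eta$, we have
\begin{equation}\label{eq:split}
\sum_{k\ge1}\psi_j(k)-\int\psi_jU_0=\Big[\sum_{k\ge1}\chi(k)\psi_j(k)-\int\chi\psi_j\Big]+\sum_{h\ge0}\pi_h\kappa_h(\psi_j).
\end{equation}

\emph{The distant atoms.} Since $\widehat\chi(w)=w^{-1}(1+w)^{-H}$, Poisson summation gives, for $w>0$,
\[
E(w):=\sum_{k\ge1}\chi(k)e^{-wk}-\widehat\chi(w)=\sum_{l\ne0}\widehat\chi(w+2\pi il).
\]
The right side is analytic and bounded by $C4^{-H}$ on $|w|\le2$. The bracket in \eqref{eq:split} equals $\sum_k\binom jk(2\lambda)^kE^{(k)}(\lambda)/k!$, so Cauchy's estimates bound it by $Ce^{2x}4^{-H}$. Also $|\kappa_h(\psi_j)|\le2(h+1)$. By the gamma tail bound, the terms with $h\notin[H/2,2H]$ contribute at most $Ce^{-cH}$.

\emph{The near atoms.} Fix $h\in[H/2,2H]$. Let $\|\cdot\|_\infty$ be the maximum norm on $[0,h+1]$, and put
\begin{equation}\label{eq:n}
n=\big\lceil(1+1/x)\sqrt{\Lambda(h+1)}\,\big\rceil\le Cx^{7/2},\qquad I=[\tfrac12,h+\tfrac12].
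\end{equation}
Markov's inequality gives $\|sg'\|_\infty\le2n^2\|g\|_\infty$ on $\Pol_n$. By the theorem of Luk\'acs \cite[\S1.21]{szego}, a polynomial $g\in\Pol_n$ that is nonnegative on $I$ is a sum of two terms $\omega q^2$. Here $\deg q\le n/2$, and $\omega$ is $1$, $s-\frac12$, $h+\frac12-s$, or the product of the last two. Thus $\omega\ge\frac14$ at $1,\dots,h$ and $\|\omega\|_\infty\le(h+1)^2$. Lemma~\ref{lem:local}(b) in Appendix~\ref{app:local} then gives
\[
\|g\|_\infty\le Cx^{13}e^{x/2}\sum_{k=1}^hg(k)\le2Cx^{13}e^{x/2}\kappa_h(g),
\]
where the second step uses $\eta=e^{-x}$. So Lemma~\ref{lem:smooth} applies with $D=x^9\ge4n^2$, $B=2(h+1)$ and $A=\poly e^{x/2}$. It provides $V_h\ge0$ of dimension $\poly e^{x/4}$ that represents $\kappa_h$ on $\Pol_n$. The mass of $V_h$ is $\kappa_h(1)\le h$.

By Lemma~\ref{lem:local}(a), there is $g\in\Pol_n$ with $\|\psi_j-g\|_\infty\le e^{-2x^2/3}$. The inequality $s_ie^Y>h+1$ requires $Y>1/(4h)$. Moreover, $|g(s_ie^Y)|\le e^{2n^2|Y|}\|g\|_\infty\le2e^{D|Y|/2}$. Therefore
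\[
\int_{h+1}^\infty|\psi_j-g|\,V_h\le3h\,e^{-D/(8h)}\,\E e^{D|Y|}\le Ch\,e^{-x^3/16}.
\]
It follows that $|\kappa_h(\psi_j)-\int\psi_jV_h|\le Ch\,e^{-2x^2/3}$. By \eqref{eq:split}, the function $U=U_0+\sum_{H/2\le h\le2H}\pi_hV_h$ satisfies \eqref{eq:defect}. It has the required dimension, since $e^{-\lambda s}U_0$ has dimension $H+1$.
\end{proof}

\begin{corollary}\label{cor}
The estimate \eqref{eq:main} holds. In particular,
\[
\lim_{p\to\infty}N_p(\beta)^{1/p}=\beta^{-1/4}\qquad\text{for every }\beta\in(0,1).
\]
Moreover, $\frac1{2(p+4)}\le\log(1/\beta_p^*)\le\frac Cp$ for all $p\ge2$.
\end{corollary}

\begin{proof}
The first two statements follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}, because $\beta^{-r/2}\ge\beta^{1/4}e^{x/4}$ and $r(1-\beta)\le x$. The lower bound on $\log(1/\beta_p^*)$ is Theorem~\ref{thm:explicit}. If $N_p(\beta)=p$, Theorem~\ref{thm:lower} gives $e^{r\lambda/2}\le C(1+r\lambda)^4$, and so $r\lambda\le C$. Finally, $r\ge p/3$.
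\end{proof}

\section{Conclusions}

The nonlocal description of Adam extends to every order with a second moment that is nonnegative by construction. Its cost depends on the ratio $x$ between the order and the memory length $1/\log(1/\beta)$. When $x$ is small, one state per order is necessary and sufficient. When $x$ is large, a nonnegative kernel must resolve the most recent step of the algorithm, and this takes $e^{x/4}$ further states, up to polynomial factors. The critical value $\beta=\frac12$ of the second-order model is the first instance of this transition.

The lower bounds concern linear, time-invariant moment equations, and do not apply to nonlinear devices such as clipping. Proposition~\ref{prop:shadow} does not cover the initial layer or the passage through critical points. We have not determined the exact power of $x$ in \eqref{eq:main}, nor whether $p(1-\beta_p^*)$ converges.

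\appendix

\section{Appendix: A concentrated multiplier}\label{app:bump}

\begin{lemma}\label{lem:bump}
Let $D\ge2$, and let $l\ge D$ be an integer. There is a random variable $Y$ with
\[
\E Y=0,\qquad \E\big[Y^2e^{D|Y|}\big]\le C/l^2,\qquad \E e^{D|Y|}\le C,
\]
such that the density of $e^Y$ is a kernel of dimension at most $Cl(D^2+\log l)$.
\end{lemma}

\begin{proof}
Put $m=\lceil120(D^2+\log l)\rceil$, and let $e^Y$ have density proportional to
\[
w(s)=(se^{1-s})^m\Big(\frac{\sin l(s-1)}{l\sin(s-1)}\Big)^4,\qquad s>0 .
\]
The second factor is a trigonometric polynomial with $4l-3$ frequencies and values in $[0,1]$. So the dimension is at most $(m+1)(4l-3)$. Since $m\le Cl^2$, the interval $|s-1|\le1/l$ gives $\int w\ge c/l$.

With $y=\log s$ we have $se^{1-s}=e^{-(e^y-1-y)}$ and $e^y-1-y\ge\frac13\min(y^2,|y|)$. We estimate $\int y^2e^{D|y|}w\,ds$ in two parts. For $|s-1|\le\frac12$, we have $|y|\le2|s-1|$ and $e^{D|y|-my^2/3}\le e$. This part is at most $C\int u^2\min(1,(lu)^{-4})\,du\le Cl^{-3}$. For $|s-1|>\frac12$, we have $|y|\ge0.4$ and $e^y-1-y\ge|y|/8$. As $m/16\ge D+2$, this part is at most $Ce^{-m/40}\le Cl^{-3}$.

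Hence $\E[Y^2e^{D|Y|}]\le C/l^2$, and $\E e^{D|Y|}\le e+D^2\,\E[Y^2e^{D|Y|}]\le C$. Finally, $|\E Y|\le C/l\le C/D$. Replacing $Y$ by $Y-\E Y$ therefore changes only the constants. It rescales the density, which preserves the dimension.
\end{proof}

\section{Appendix: Polynomial estimates on the first atoms}\label{app:local}

\begin{lemma}\label{lem:local}
Let $x\ge x_0$, $p>x^8$ and $h\in[H/2,2H]$, and let $n$ be given by \eqref{eq:n}. In the maximum norm on $[0,h+1]$:
\begin{itemize}
\item[(a)] every $\psi_j$ with $j\le p$ lies within $e^{-2x^2/3}$ of $\Pol_n$;
\item[(b)] $\|q\|_\infty^2\le Cx\,e^{x/2}\sum_{k=1}^hq(k)^2$ whenever $\deg q\le n/2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\Gamma_j$ be a gamma variable of shape $j+1$ and rate one. The Bessel representation of the Laguerre polynomials \cite[\S5.4]{szego} reads
\[
\psi_j(s)=e^{\lambda s}\,\E J_0\big(2\sqrt{2\lambda s\,\Gamma_j}\big),\qquad s\in\mathbb C,
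\]
and $|J_0(w)|\le e^{|\operatorname{Im}w|}$. Put $\rho=x^{-1/2}$ and $y=\sqrt{\Lambda(h+1)}\sinh(\rho/2)\le Cx^3$. Consider the ellipse $s=(h+1)\cos^2(\phi/2)$, $|\operatorname{Im}\phi|\le\rho$. On it, $|\lambda s|\le C$ and $|\operatorname{Im}\sqrt s|\le\sqrt{h+1}\sinh(\rho/2)$. Using $2\sqrt u\le1+u$ and $y^2\le p$, we get
\[
|\psi_j(s)|\le C\,\E\exp\Big(2y\sqrt{\Gamma_j/(p+1)}\Big)\le Ce^y\Big(1-\frac y{p+1}\Big)^{-(p+1)}\le Ce^{2y}.
\]
By Bernstein's theorem \cite[Theorem 8.2]{trefethen}, a function analytic and bounded by $B$ in this ellipse lies within $2Be^{-n\rho}/(e^\rho-1)$ of $\Pol_n$ on $[0,h+1]$. Since $2\sinh(\rho/2)\le\rho(1+\rho^2/12)$ and $\Lambda(h+1)\ge x^7$,
\[
2y-n\rho\le\rho\sqrt{\Lambda(h+1)}\Big(\frac{\rho^2}{12}-\frac1x\Big)\le-\frac{11}{12}x^2 .
\]
This proves (a).

(b) Let $|q|$ attain its maximum at $s^*$. By symmetry we may assume $s^*\le(h+1)/2$. Suppose first that $s^*\ge h/x$. Within distance one of $s^*$, Bernstein's inequality gives
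\[
|q'(s)|\le\frac{n\,\|q\|_\infty}{\sqrt{s(h+1-s)}}\le Cx^{-2}\|q\|_\infty .
\]
So $|q(k)|\ge\frac12\|q\|_\infty$ at the nearest integer $k$, and (b) follows.

Suppose now that $s^*<h/x$. We use only the $h'=h-\lfloor s^*\rfloor\ge h(1-1/x)$ nodes to the right of $s^*$. Their orthonormal polynomials $u_j$ are the discrete Chebyshev polynomials. The zeros of $u_j$ lie between the extreme nodes, so the Rodrigues formula and the norms in \cite[\S2.8]{szego} give
\[
u_j(s^*)^2\le u_j(\lfloor s^*\rfloor)^2=\frac{2j+1}{h'}\prod_{i=1}^j\frac{h'+i}{h'-i}.
\]
For $j\le n/2$, the logarithm of the product is at most
\[
\frac{j(j+1)}{h'}+\frac{Cj^4}{h'^3}\le\frac\Lambda4\Big(1+\frac Cx\Big)+C\le\frac x2+C .
\]
Also $\sum_{j\le n/2}(2j+1)/h'\le Cx$. Expanding $q$ in the $u_j$ and applying the Cauchy--Schwarz inequality proves (b).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{akhiezer} N.~I. Akhiezer. \emph{The Classical Moment Problem}. Oliver \& Boyd, 1965.
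\bibitem{aldous} D.~Aldous and L.~Shepp. The least variable phase type distribution is Erlang. \emph{Stochastic Models} 3, 1987.
\bibitem{avram} F.~Avram, A.~Horv\'ath and M.~R. Pistorius. On matrix exponential approximations of the infimum of a spectrally negative L\'evy process. arXiv:1210.2611, 2012.
\bibitem{barakat} A.~Barakat and P.~Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. \emph{SIAM J. Optim.} 31, 2021.
\bibitem{bp-fejer} M.~L. Battagliola and O.~Peralta. Optimization-free concentrated matrix-exponentials. arXiv:2604.26304, 2026.
\bibitem{bp-real} M.~L. Battagliola and O.~Peralta. Least variable matrix-exponential distributions with real spectrum. arXiv:2608.29143, 2026.
\bibitem{belotto} A.~Belotto da Silva and M.~Gazeau. A general system of differential equations to model first-order adaptive algorithms. \emph{J. Mach. Learn. Res.} 21, 2020.
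\bibitem{bobbio} A.~Bobbio, A.~Horv\'ath and M.~Telek. Matching three moments with minimal acyclic phase type distributions. \emph{Stochastic Models} 21, 2005.
\bibitem{bolley} C.~Bolley and M.~Crouzeix. Conservation de la positivit\'e lors de la discr\'etisation des probl\`emes d'\'evolution paraboliques. \emph{RAIRO Anal. Num\'er.} 12, 1978.
\bibitem{cattaneo} M.~D. Cattaneo, J.~M. Klusowski and B.~Shigida. On the implicit bias of Adam. \emph{ICML}, 2024.
\bibitem{coppersmith} D.~Coppersmith and T.~J. Rivlin. The growth of polynomials bounded at equally spaced points. \emph{SIAM J. Math. Anal.} 23, 1992.
\bibitem{ehle} B.~L. Ehle. $A$-stable methods and Pad\'e approximations to the exponential. \emph{SIAM J. Math. Anal.} 4, 1973.
\bibitem{heredia25} C.~Heredia. Modeling AdaGrad, RMSProp, and Adam with integro-differential equations. Preprint, 2025.
\bibitem{heredia26} C.~Heredia. From Adam to Adam-like Lagrangians: second-order nonlocal dynamics. arXiv:2602.09101, 2026.
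\bibitem{horvath} G.~Horv\'ath, I.~Horv\'ath and M.~Telek. High order concentrated matrix-exponential distributions. \emph{Stochastic Models} 36, 2020.
\bibitem{johnson} M.~A. Johnson and M.~R. Taaffe. Matching moments to phase distributions: mixtures of Erlang distributions of common order. \emph{Stochastic Models} 5, 1989.
\bibitem{kingma} D.~P. Kingma and J.~Ba. Adam: a method for stochastic optimization. \emph{ICLR}, 2015.
\bibitem{koekoek} R.~Koekoek, P.~A. Lesky and R.~F. Swarttouw. \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}. Springer, 2010.
\bibitem{kovachki} N.~B. Kovachki and A.~M. Stuart. Continuous time analysis of momentum methods. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem{norsett} S.~P. N{\o}rsett. $C$-polynomials for rational approximation to the exponential function. \emph{Numer. Math.} 25, 1975.
\bibitem{rakhmanov} E.~A. Rakhmanov. Bounds for polynomials with a unit discrete norm. \emph{Ann. of Math.} 165, 2007.
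\bibitem{sherzer} E.~Sherzer, Y.~Resheff and M.~Telek. An unconstrained optimization approach to moment fitting with phase type distributions. arXiv:2505.20379, 2025.
\bibitem{szego} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem{trefethen} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.
\bibitem{weng} Z.~Weng, H.~Yu and Q.~Zhu. Phase-type representations for strong stability preserving Runge--Kutta methods. arXiv:2610.37425, 2026.
\end{thebibliography}

\end{document}
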